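# When Data Streams Can Replace Artificial Noise: Tight SINR Limits for Secret Multigroup Beamforming Against Many Rayleigh Eavesdroppers

Claude

*Autonomous unpublished manuscript*

**Abstract**—Artificial noise (AN) protects a downlink by jamming eavesdroppers, but concurrent data streams also jam one another. Liao, Chang, Ma, and Chi suggested that this effect explains why AN helps little in some of their multicast simulations. We determine how far the effect goes in their max-min-fair design. A transmitter with $N$ antennas sends $Q$ streams, and AN of rank at most $d$, to $K$ receivers with well-conditioned channels. There are $M$ non-colluding eavesdroppers with known i.i.d. Rayleigh channels, and their signal-to-interference-and-noise ratios (SINRs) on stream $q$ are capped at $\gamma_q$. The parameters $Q,K,d,\gamma_q$ are fixed. Let $r$ be the largest integer strictly below $B=d+\sum_q\gamma_q/(1+\gamma_q)$. If $r\ge1$ and $N\ge K+r+1$, then with probability tending to one as $M/N\to\infty$, the optimal SINR at high transmit power $P$ is of exact order

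$$P\left(\frac{N\log(M/N)}{M}\right)^{1/r}.$$

If $r=0$, it is bounded in $P$ in the same limit. Consequently, when $d=0$, $B>1$, and $M=N^{1+a}$ with $a>0$ fixed, unrestricted AN gains a factor $N^{a/r+o(1)}$ at high power. The semidefinite relaxation of the no-AN design has a gap of the same size. For two streams with equal caps and no AN, the SINR can grow linearly in $P$ against $N-O(1)$ eavesdroppers below a 0 dB cap, $4N-O(\log N)$ at 0 dB, and arbitrarily many above it. The middle case is governed by phase retrieval.

**Index Terms**—Artificial noise, multigroup multicast, phase retrieval, physical-layer secrecy, semidefinite relaxation.

## I. INTRODUCTION

A multi-antenna transmitter can keep an eavesdropper's SINR low by steering its signal away from her or by burying the signal in artificial noise [2]. Liao, Chang, Ma, and Chi [1] optimized both mechanisms jointly under quality-of-service (QoS) constraints. For one intended receiver with instantaneous channel state information (CSI), they proved that semidefinite relaxation (SDR) solves the design exactly, and their simulations showed large gains from AN.

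Their multigroup multicast experiment [1, Sec. VI-D] behaved differently. With two streams and an eavesdropper SINR cap of 0 dB, AN gained at most 1.1 dB. With a cap of −5 dB, it gained much more. They speculated that, in the first case, interference between the beams was doing the work of AN. This raises a quantitative question: how much AN can the data streams replace, and what loss can no beamformer avoid?

Related work gives algorithms and structural results. Optimized AN for a single stream is treated in [3], and upper bounds on the rank of an optimal AN covariance appear in [4]. Multiuser and multigroup AN designs are developed in [5], [6]. Losses that are powers of the number of constraints, with exponent inversely proportional to the rank, are familiar from low-rank rounding of semidefinite programs [7], [8]. Those results concern prescribed covariance matrices and do not address streams that must hide one another. We know of no earlier tight bound for the multistream design, or even of a threshold for mutual masking.

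We show that a stream with cap $\gamma$ is worth $\gamma/(1+\gamma)$ of an AN dimension, and that only whole dimensions count. If the contributions sum to $B$, the transmitter can jam in $\lceil B\rceil-1$ dimensions. Our main result is a converse: against sufficiently many Rayleigh eavesdroppers, no design does better by more than a constant factor. The bounds match uniformly in the array size, logarithmic factor included, provided that $N\ge K+r+1$ and $r\ge1$. The 0 dB experiment of [1] lies exactly at the first breakpoint, $B=1$.

Several tools come from other settings. The quantity $\gamma/(1+\gamma)$ and the use of majorization are familiar from the user capacity of CDMA systems [9], where SINRs are bounded from below. Our second-moment argument is of the type used for symmetric perceptrons [10]. At $B=1$ we use the injectivity bounds for phase retrieval in [11]–[13].

Section II sets up the design. Section III gives the converse, and Section IV attains it and compares it with unrestricted AN and with SDR. Section V treats $B\le1$ more precisely, Section VI revisits the experiments of [1], and Section VII concludes. The longer proofs are in the Appendix.

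We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbf e_q$ for a standard unit vector. Logarithms are natural unless marked. The positive constants $c,C$ may change from line to line. They depend only on $Q,K,d,\gamma_1,\dots,\gamma_Q$ and the conditioning parameter $\kappa$ below, and never on $N$, $M$, the power, or the noise level.

## II. PROBLEM FORMULATION

### A. Signal Model

As in [1], the transmitter is Alice, the intended receivers are Bobs, and the eavesdroppers are Eves. Each receiver has one antenna, and Alice knows every channel. The $K$ Bobs form nonempty groups $\mathcal G_1,\dots,\mathcal G_Q$, and group $q$ wants stream $q$.

Alice transmits $\mathbf W\mathbf s(t)$, where

$$\mathbf W=[\mathbf w_1,\dots,\mathbf w_L]\in\mathbb C^{N\times L},\qquad L=Q+d,$$

and $\mathbf s(t)$ has independent unit-power entries. The first $Q$ entries are data, and the other $d$ are Gaussian AN. This represents every AN covariance of rank at most $d$.

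The Bobs have unit noise power. Their channel matrix $\mathbf H=[\mathbf h_1,\dots,\mathbf h_K]$ is deterministic and satisfies

$$\kappa^{-1}\mathbf I\preceq\mathbf H^H\mathbf H\preceq\kappa\mathbf I. \tag{1}$$

A random $\mathbf H$ independent of the Eves is covered by conditioning. For the i.i.d. $\mathcal{CN}(0,1/N)$ entries used in [1], condition (1) holds with $\kappa=2$ with probability tending to one as $N\to\infty$. We write $\boldsymbol\Pi_H$ for the orthogonal projector onto the range of $\mathbf H$.

The Eves have independent channels $\mathbf g_1,\dots,\mathbf g_M\sim\mathcal{CN}(\mathbf 0,\mathbf I_N)$ and noise power $\nu\ge0$. The normalization of [1] corresponds to $\nu=N\sigma_v^2$.

### B. The QoS Measure

Bob $k\in\mathcal G_q$ has

$$\mathrm{SINR}_k=\frac{|\mathbf h_k^H\mathbf w_q|^2}{\sum_{j\ne q}|\mathbf h_k^H\mathbf w_j|^2+1}.$$

The Eves also treat other streams as noise, as in [1, eq. (29)]. All our results concern this SINR criterion; we make no claim about information-theoretic secrecy.

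Let $\beta_q=\gamma_q/(1+\gamma_q)\in(0,1)$. An Eve with channel $\mathbf g$ violates the cap $\gamma_q$ exactly when $\mathbf g$ lies in the *exposed set*

$$\mathcal E_q(\mathbf W)=\left\{\mathbf g:\ |\mathbf w_q^H\mathbf g|^2>\beta_q\left(\|\mathbf W^H\mathbf g\|^2+\nu\right)\right\}. \tag{2}$$

### C. The Design Formulation

The following is [1, Problem (30)] with a limit on the AN rank.

**Formulation 1:** Given a power budget $P>0$, find

$$S_d(P)=\max_{\|\mathbf W\|_F^2\le P}\ \min_k\ \mathrm{SINR}_k\quad\text{s.t.}\quad \mathbf g_m\notin\mathcal E_q(\mathbf W)\ \text{ for all }m,q. \tag{3}$$

Thus $S_0$ is the no-AN optimum. We write $S_{\rm AN}$ for the optimum without a rank limit. Define

$$B=d+\sum_{q=1}^Q\beta_q,\qquad r=\lceil B\rceil-1,\qquad \Lambda=\log\frac MN,$$

and, for $r\ge1$,

$$\varepsilon_r=\left(\frac{N\Lambda}{M}\right)^{1/r}.$$

"With high probability" will mean with probability tending to one as $M/N\to\infty$, uniformly over the admissible $N$ and $\mathbf H$.

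## III. A LIMIT ON EVERY DESIGN

Any design that serves even one Bob well leaves an exposed set of controlled probability.

**Lemma 1:** *There are constants $c_0,C_0>0$ with the following property. Suppose that $\|\mathbf W\|_F^2\le P$ and that some Bob has SINR at least $S\ge C_0(1+\nu)$. Then, for some $q\le Q$ and $\mathbf g\sim\mathcal{CN}(\mathbf 0,\mathbf I_N)$,*

$$\Pr\{\mathbf g\in\mathcal E_q(\mathbf W)\}\ge c_0(S/P)^r.$$

The proof is in Appendix A. Its starting point is that the diagonal of a projector of rank greater than $B$ cannot stay below $(\beta_1,\dots,\beta_Q,1,\dots,1)$. If $\mathbf W$ is strong in that many directions, some combination of them exposes a stream. When $B$ is an integer, the trace comparison at rank $r+1$ is a tie, and the next singular value is needed to break it.

Alice chooses $\mathbf W$ after seeing the Eves, so she can place an exposed set in a gap between them. Appendix B bounds the size of all such gaps simultaneously and obtains the main converse.

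**Proposition 1:** *Suppose that $M\ge CN$. With probability at least $1-(N/M)^N$, the following holds for all $P>0$ and $\nu\ge0$:*

$$S_d(P)\le\begin{cases}C(1+\nu+P\varepsilon_r),& r\ge1,\\ C(1+\nu),& r=0.\end{cases}$$

This bounds the global optimum of (3), so it applies to every algorithm.

## IV. ATTAINING THE LIMIT

### A. Jamming with the Data Streams

The streams can jointly carry a jamming signal of any rank below $B$.

**Lemma 2:** *Let $k$ be an integer with $1\le k<B$, and let $0<\mu\le1$. Suppose that $\mathbf V\in\mathbb C^{N\times k}$ has orthonormal columns, that $\mathbf H^H\mathbf V=\mathbf 0$, and that*

$$\|\mathbf V^H\mathbf g_m\|^2\ge\mu\|\boldsymbol\Pi_H\mathbf g_m\|^2\quad\text{for all }m. \tag{4}$$

*Then $S_d(P)\ge c\mu P$ for all $P>0$ and $\nu\ge0$.*

*Proof:* Put $\ell_j=k\beta_j/B$ for $j\le Q$ and $\ell_j=k/B$ for $Q<j\le L$. These numbers lie in $[0,1]$ and sum to $k$. By Horn's theorem [14], any such sequence is the diagonal of a rank-$k$ orthogonal projector. Write this projector as $\mathbf U\mathbf U^H$, with $\mathbf U^H\mathbf U=\mathbf I_k$. Since $\ell_q<\beta_q$, there is a constant $\delta\in(0,1)$ such that

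$$\sqrt{\ell_q}+\delta\le(1-\delta)\sqrt{\beta_q},\qquad q\le Q.$$

Let $\mathbf y_q=\mathbf H(\mathbf H^H\mathbf H)^{-1}\mathbf 1_{\mathcal G_q}$, where $\mathbf 1_{\mathcal G_q}$ is the indicator vector of the group. The $N\times L$ matrix $\mathbf Y=[\mathbf y_1,\dots,\mathbf y_Q,\mathbf 0]$ satisfies $\|\mathbf Y\|_F^2\le\kappa K$. Take

$$\mathbf W=\sqrt{\frac P{2k}}\,\mathbf V\mathbf U^H+s\mathbf Y,\qquad s^2=\frac{\delta^2\mu P}{2k\kappa K}.$$

The two terms have orthogonal ranges, so $\|\mathbf W\|_F^2\le P$. Each Bob sees no interference and has SINR $s^2$.

At Eve $m$, write $\mathbf x=\mathbf W^H\mathbf g_m=\mathbf a+\mathbf b$, where $\mathbf a=\sqrt{P/2k}\,\mathbf U\mathbf V^H\mathbf g_m$ and $\mathbf b=s\mathbf Y^H\boldsymbol\Pi_H\mathbf g_m$. Then $|a_q|\le\sqrt{\ell_q}\|\mathbf a\|$, and (4) gives $\|\mathbf b\|\le\delta\|\mathbf a\|$. Hence

$$|x_q|\le(\sqrt{\ell_q}+\delta)\|\mathbf a\|\le\sqrt{\beta_q}(1-\delta)\|\mathbf a\|\le\sqrt{\beta_q}\|\mathbf x\|.\qquad\blacksquare$$

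To match Proposition 1, the subspace must be chosen using the Eves' channels. Appendix C proves that a suitable one exists.

**Lemma 3:** *Suppose that $r\ge1$ and $N\ge K+r+1$. With high probability, some $\mathbf V$ satisfies the hypotheses of Lemma 2 with $k=r$ and $\mu=c\varepsilon_r$.*

Lemmas 2 and 3 and Proposition 1 together give the tight law.

**Proposition 2:** *Suppose that $r\ge1$ and $N\ge K+r+1$. With high probability, for all $P>0$ and $\nu\ge0$,*

$$cP\varepsilon_r\le S_d(P)\le C(1+\nu+P\varepsilon_r).$$

*In particular, $S_d(P)=\Theta(P\varepsilon_r)$ whenever $P\ge(1+\nu)/\varepsilon_r$.*

Each added AN dimension raises $r$ by one. With no AN and equal caps, $r$ increases as $\gamma$ passes each of the values $j/(Q-j)$, $j=1,\dots,Q-1$. For four streams and large $M/N$, the high-power behavior is as follows.

| Cap | $r$ | Order of $S_0(P)$ |
|---|---|---|
| $\gamma\le1/3$ | 0 | bounded in $P$ |
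| $1/3<\gamma\le1$ | 1 | $PN\Lambda/M$ |
| $1<\gamma\le3$ | 2 | $P(N\Lambda/M)^{1/2}$ |
| $\gamma>3$ | 3 | $P(N\Lambda/M)^{1/3}$ |

### B. Comparison with Unrestricted AN and with SDR

Let $S_{\rm SDR}(P)$ be the value of the relaxation [1, Problem (31)] with its AN covariance set to zero. It is obtained from (3), with $d=0$, by replacing each $\mathbf w_q\mathbf w_q^H$ with an arbitrary matrix $\mathbf W_q\succeq\mathbf 0$.

**Proposition 3:** *Suppose that $M\ge3$ and $\log M\le N-K$. With probability at least $1-2^K/M$, for all $P>0$ and $\nu\ge0$,*

$$cP/\log M\le S_{\rm AN}(P)\le\kappa P.$$

*If $\sum_q\beta_q>1$, the same bounds hold for $S_{\rm SDR}(P)$.*

The proof is in Appendix D. Suppose that $d=0$ and that the hypotheses of Propositions 2 and 3 hold. With high probability, for $P\ge(1+\nu)/\varepsilon_r$, both $S_{\rm AN}/S_0$ and $S_{\rm SDR}/S_0$ lie between

$$\frac{c}{\varepsilon_r\log M}\qquad\text{and}\qquad\frac C{\varepsilon_r}.$$

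For $M=N^{1+a}$ with fixed $a>0$, both ratios are $N^{a/r+o(1)}$. The no-AN relaxation therefore has a polynomial gap on typical channels, which no improvement to the randomization procedure of [1, Table I] can close.

## V. THE CASE $B\le1$

When $B\le1$, necessarily $d=0$, and Proposition 1 says that a constant number of Eves per antenna stops SINR growth. We now locate this number more precisely.

Call an instance *linear* if $S_0(P)\ge c'P$ for all $P$ and $\nu$, where $c'>0$ may depend on the channels. Call it *bounded* if $\sup_PS_0(P)<\infty$ for every $\nu$. Let $K_{\min}$ and $K_{\max}$ be the smallest and largest group sizes, and put $n=N-K$.

**Proposition 4:** *Let $d=0$. The following statements hold almost surely.*

*a) If $B<1$, the instance is linear for $M\le n+K_{\min}-1$ and bounded for $M\ge n+K_{\max}$.*

*b) If $B=1$, it is linear for $M\le n+K_{\min}$.*

*c) If $B=1$, $Q=2$, and $n\ge2$, it is linear for $M\le4n-4-2\log_2n$ and bounded for $M\ge4N-4$.*

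*d) If $B>1$ and $n\ge1$, it is linear for every $M$.*

The proof is in Appendix E. To see the source of the factor four, take $\gamma_1=\gamma_2=1$ and noiseless Eves. The two caps then require

$$|\mathbf g_m^H\mathbf w_1|=|\mathbf g_m^H\mathbf w_2|\quad\text{for every }m.$$

Serving the two groups separately requires nonparallel beams. Alice therefore needs two different vectors that the Eves' intensity measurements cannot distinguish, which is a failure of phase retrieval.

## VI. RELATION TO THE REPORTED SIMULATIONS

Proposition 4 applies at finite dimensions, so it can be compared directly with [1, Fig. 5].

The two-group experiment has $N=6$, $K=M=4$, and groups of size two. At a 0 dB cap, $B=1$, and part b) shows that the no-AN design is linear, even against noiseless Eves. At −5 dB, $B<1$, and part a) shows that it is bounded. The two caps thus fall in different regimes, in agreement with the explanation suggested in [1].

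The one-group experiment has $K=M=4$ and $B<1$. Part a) gives linear growth for $N=6$ and boundedness for $N=4$. This agrees with the deterioration reported for the smaller array.

## VII. CONCLUSION

Against many Rayleigh eavesdroppers, the order of the best high-power SINR depends on the SINR caps and the AN rank only through $r=\lceil B\rceil-1$, provided that $N\ge K+r+1$. Mutual masking can replace AN dimensions up to this count and no further.

Two questions remain. Lemma 3 is an existence result, and we do not give an efficient algorithm that attains $\varepsilon_r$. Also, for $B=1$ and $Q\ge3$, we have shown that the number of tolerable Eves is of order $N$, but have not found its leading constant.

## APPENDIX

### A. Proof of Lemma 1

Let $\mathbf A=(\mathbf W^H\mathbf W)^{1/2}$ have eigenvalues $a_1\ge\dots\ge a_L\ge0$ and orthonormal eigenvectors $\mathbf f_i$. Set $a_i=0$ for $i>L$. Then $a_1^2\le P$, and $\mathbf x=\mathbf W^H\mathbf g$ has the law of $\mathbf A\boldsymbol\xi$, where $\boldsymbol\xi\sim\mathcal{CN}(\mathbf 0,\mathbf I_L)$. Note that $r+1\le L$, because $B<L$.

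Write $\beta_{\min},\beta_{\max}$ for the extreme values of $\beta_q$. Choose $\theta\in(0,1/\kappa]$ small and $C_0$ large, so that $S\ge C_0$ implies

$$\sqrt{S/(S+1)}-\sqrt{\theta\kappa}\ge\sqrt{(1+\beta_{\max})/2}. \tag{A1}$$

Let the given Bob have channel $\mathbf h$ and stream $p$. By polar decomposition, $\mathbf y=\mathbf W^H\mathbf h=\mathbf A\mathbf z$ for some $\mathbf z$ with $\|\mathbf z\|^2\le\kappa$. His SINR gives

$$|y_p|^2\ge S,\qquad |y_p|^2\ge\frac S{S+1}\|\mathbf y\|^2. \tag{A2}$$

In particular, $a_1^2\ge S/\kappa\ge\theta S$.

*Step 1: Choosing a stream.* Define

$$l=\min\{r+1,\ \#\{i:a_i^2\ge\theta S\}\},\qquad a=a_l,\qquad \mathbf F=\sum_{i=1}^L\min\{1,a_i/a\}\,\mathbf f_i\mathbf f_i^H.$$

Then $l\ge1$ and $\mathbf 0\preceq\mathbf F\preceq\mathbf I$. Put $c_1=\min\{1/Q,(1-\beta_{\max})/2\}$. We claim that some $q\le Q$ and $t\in(0,1]$ satisfy

$$F_{qq}\ge\beta_q+c_1t,\qquad a_{l+1}\le ta,\qquad t^2a^2\ge\theta S. \tag{A3}$$

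First suppose that $a_{r+2}^2\ge\theta S$. Then $l=r+1$, and we take $t=a_{r+2}/a$. We have $\operatorname{Tr}\mathbf F\ge r+1+t\ge B+t$. The last $d$ diagonal entries are at most one, so $\sum_{q\le Q}F_{qq}\ge\sum_q\beta_q+t$. This proves (A3).

Otherwise, $a_{l+1}^2<\theta S$, and we take $t=1$ and $q=p$. Let $\boldsymbol\Pi=\sum_{i\le l}\mathbf f_i\mathbf f_i^H\preceq\mathbf F$. By (A2),

$$\|(\mathbf I-\boldsymbol\Pi)\mathbf y\|^2\le\theta\kappa S\le\theta\kappa\|\mathbf y\|^2.$$

Hence $|y_p|\le(\|\boldsymbol\Pi\mathbf e_p\|+\sqrt{\theta\kappa})\|\mathbf y\|$. Now (A1) and (A2) give $F_{pp}\ge\|\boldsymbol\Pi\mathbf e_p\|^2\ge(1+\beta_{\max})/2$, and (A3) follows again.

*Step 2: Finding exposed balls.* Let $\phi(\mathbf x)=|x_q|^2-\beta_q\|\mathbf x\|^2$, a Hermitian form of norm at most one. Set $\mathbf u=a\mathbf F\mathbf e_q$. The eigenvalues of $a\mathbf F$ are $\min\{a,a_i\}$, so $\mathbf u=\mathbf A\mathbf z_0$ for some $\|\mathbf z_0\|\le1$. Also, $\beta_{\min}a\le\|\mathbf u\|\le a$.

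Since $\mathbf F^2\preceq\mathbf F$, we have $\|\mathbf u\|^2\le a^2F_{qq}$, and therefore $|u_q|^2=a^2F_{qq}^2\ge F_{qq}\|\mathbf u\|^2$. By (A3),

$$\phi(\mathbf u)\ge c_2ta^2,\qquad c_2=c_1\beta_{\min}^2.$$

Put $R=c_2ta/10$. If $1\le|\lambda|\le2$ and $\|\mathbf x-\lambda\mathbf u\|\le R$, then

$$\phi(\mathbf x)\ge c_2ta^2-R(4a+R)\ge\tfrac12c_2ta^2\ge\tfrac12c_2\theta S>\nu,$$

provided that $C_0\ge2/(c_2\theta)$. Every such $\mathbf x$ violates the cap on stream $q$.

A maximal $t$-separated subset of the annulus $1\le|\lambda|\le2$ has at least $3/t^2$ points, by comparing areas. The corresponding balls are disjoint, because $t\|\mathbf u\|>2R$.

*Step 3: Bounding their probability.* The vector $\mathbf A\boldsymbol\xi$ lies in the ball about $\lambda\mathbf u$ whenever

$$|\mathbf f_i^H(\boldsymbol\xi-\lambda\mathbf z_0)|\le L^{-1/2}\min\{1,R/a_i\}\quad\text{for all }i\le L,$$

where $R/0=\infty$. On this set $\|\boldsymbol\xi\|\le3$, so the Gaussian density is at least $\pi^{-L}e^{-9}$. Each ball therefore has probability at least $c\prod_i\min\{1,ta/a_i\}^2$.

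By (A3), the factors with $i>l$ equal one. Summing over the balls gives

$$\Pr\{\mathbf g\in\mathcal E_q\}\ge\frac c{t^2}\prod_{i\le l}\frac{t^2a^2}{a_i^2}=c\prod_{i<l}\frac{t^2a^2}{a_i^2}\ge c\left(\frac{\theta S}P\right)^{l-1}\ge c\left(\frac{\theta S}P\right)^r.$$

The last step uses $l\le r+1$ and $\theta S\le P$. $\blacksquare$

### B. Proof of Proposition 1

We use two published facts.

1. Suppose that a family of sets has $k$ real parameters, and that membership is decided by one polynomial inequality of degree at most four in the parameters and the point. Then its VC dimension is at most $2k\log_2(32e)$ [15].
2. Suppose that such a family has VC dimension at most $\Delta$, and that $M\ge\max\{\Delta,8/p\}$. The probability that $M$ i.i.d. samples miss some member of probability greater than $p$ is at most $2(2eM/\Delta)^\Delta2^{-pM/2}$ [16].

For each $q$, the sets (2) have $2NL+1$ real parameters, counting $\nu$. We may therefore take $\Delta=39NL$. Put

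$$p=3(39L+2)\frac{N\Lambda}M.$$

For $M\ge CN$, a union bound over $q$ gives failure probability at most

$$2Q(M/N)^{39NL}(N/M)^{(39L+2)N}\le(N/M)^N.$$

Outside this event, every feasible design has $\Pr\{\mathbf g\in\mathcal E_q(\mathbf W)\}\le p$ for all $q$. By Lemma 1, its objective value $S$ satisfies either $S<C_0(1+\nu)$ or $c_0(S/P)^r\le p$. For $r\ge1$, the second alternative gives $S\le CP\varepsilon_r$. For $r=0$, it is impossible once $M/N$ is large enough that $p<c_0$. $\blacksquare$

### C. Proof of Lemma 3

Let $\mu=c_3\varepsilon_r$, with $c_3$ chosen below. We may assume that $\mu\le1/8$ and $\Lambda\ge1$. Put $D=N-K-r\ge1$, and note that $N\le(K+r+1)D$.

Fix orthonormal vectors $\mathbf v_1,\dots,\mathbf v_{r-1}$ orthogonal to the columns of $\mathbf H$. The orthogonal complement $\mathcal X$ of all these vectors and columns has dimension $D+1$. Define

$$T_m=\max\Big\{0,\ \mu\|\boldsymbol\Pi_H\mathbf g_m\|^2-\sum_{i<r}|\mathbf v_i^H\mathbf g_m|^2\Big\}.$$

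It suffices to find a unit vector $\mathbf v\in\mathcal X$ with $|\mathbf v^H\mathbf g_m|^2\ge T_m$ for all $m$. The $T_m$ are independent of the projections of the channels onto $\mathcal X$.

*Step 1: Controlling the thresholds.* The variable $X=\|\boldsymbol\Pi_H\mathbf g_m\|^2$ is a sum of $K$ independent unit exponentials. We have $T_m\le\mu X$ and $\Pr\{T_m>0\mid X\}\le(\mu X)^{r-1}$. Thus, for $j=1,2$,

$$\mathbb E[T_m^je^{4T_m}]\le\mathbb E[(\mu X)^{r+j-1}e^{X/2}]\le C\mu^{r+j-1}.$$

Let $s_j=\sum_mT_m^je^{2T_m}$. Since $M\mu^r=c_3^rN\Lambda$, a small enough $c_3$ ensures

$$\mathbb Es_1\le\frac{D\Lambda}{16r},\qquad \operatorname{Var}s_1\le C\mu D\Lambda,\qquad\mathbb Es_2\le C\mu D\Lambda.$$

By the Chebyshev and Markov inequalities, with probability at least $1-C\mu^{1/4}$,

$$s_1\le\frac{D\Lambda}{8r},\qquad s_2\le\mu^{3/4}D\Lambda. \tag{A4}$$

From now on, condition on thresholds that satisfy (A4).

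*Step 2: The second moment.* Let $Z$ be the normalized surface measure of the admissible unit vectors in $\mathcal X$. A fixed vector fails constraint $m$ with probability $\tau_m=1-e^{-T_m}\le T_m$. Hence $\mathbb EZ=\prod_me^{-T_m}>0$.

Take unit vectors $\mathbf v,\mathbf v'$ with $\rho=|\mathbf v^H\mathbf v'|^2<1$. Given $\mathbf v^H\mathbf g_m$, the variable $\mathbf v'^H\mathbf g_m$ is circular Gaussian with variance $1-\rho$. A disc has the greatest Gaussian probability when it is centered at the mean [17]. The probability that both vectors fail is therefore at most

$$\tau_m\left(1-e^{-T_m/(1-\rho)}\right)\le\frac{\tau_m^2}{1-\rho}.$$

It is also at most $\tau_m$. So the covariance of the two failure indicators is at most $\min\{T_m,T_m^2\rho/(1-\rho)\}$. The probability that both vectors pass is $e^{-2T_m}$ plus this covariance. Multiplying over $m$ and using $1+x\le e^x$ gives

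$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le\mathbb E_\rho\exp\left(\min\left\{s_1,\frac{s_2\rho}{1-\rho}\right\}\right). \tag{A5}$$

Here $\rho$ is the squared overlap of two independent uniform unit vectors in $\mathbb C^{D+1}$. Its law is given by $\Pr\{1-\rho\le u\}=u^D$ for $0\le u\le1$.

By (A4), the region $1-\rho<\sqrt\mu$ contributes at most

$$\left(\sqrt\mu\,(M/N)^{1/(8r)}\right)^D$$

to (A5). This tends to zero uniformly in $D\ge1$.

On the remaining region, the exponent is at most $\zeta D\rho$, where $\zeta=\mu^{1/4}\Lambda\to0$. Since $\Pr\{D\rho>u\}\le e^{-u}$, this region contributes at most $1/(1-\zeta)$.

Thus (A5) is at most $1+o(1)$, uniformly in $N$. By the Cauchy–Schwarz inequality, $\Pr\{Z>0\}\ge(\mathbb EZ)^2/\mathbb EZ^2\to1$. $\blacksquare$

### D. Proof of Proposition 3

The upper bounds follow from $\|\mathbf h_k\|^2\le\kappa$.

For the lower bounds, put $n=N-K$ and $u=M^{2/n}-1$. Since $\log M\le n$, we have $u\le7(\log M)/n$. Let $X_m=\|\boldsymbol\Pi_H\mathbf g_m\|^2$ and $X_m'=\|\mathbf g_m\|^2-X_m$. These are independent sums of $K$ and $n$ unit exponentials, so

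$$\Pr\{X_m\ge2uX_m'\}\le\mathbb Ee^{X_m/2}\,\mathbb Ee^{-uX_m'}=2^KM^{-2}.$$

With probability at least $1-2^K/M$, none of these events occurs.

Take the null-space AN covariance $\boldsymbol\Sigma_0=P(\mathbf I-\boldsymbol\Pi_H)/(2n)$, as in [2]. Eve $m$ receives AN power

$$J_m=\mathbf g_m^H\boldsymbol\Sigma_0\mathbf g_m\ge\frac{PX_m}{28\log M}.$$

Use the beams $s\mathbf y_q$ from Lemma 2, with $s^2=cP/\log M$. For small $c$, the power constraint holds and

$$s^2|\mathbf y_q^H\mathbf g_m|^2\le s^2\kappa KX_m\le28c\kappa KJ_m\le\gamma_qJ_m.$$

Every Bob has SINR $s^2$, which proves the bound on $S_{\rm AN}$.

For the relaxation, let $b=\sum_q\beta_q>1$ and set

$$\mathbf W_q=s^2\mathbf y_q\mathbf y_q^H+(\beta_q/b)\boldsymbol\Sigma_0.$$

The total power and the Bobs' SINRs are unchanged, and Eve $m$ receives total signal power at least $J_m$. Decreasing $c$ ensures $s^2|\mathbf y_q^H\mathbf g_m|^2\le\beta_q(1-1/b)J_m$. Then $\mathbf g_m^H\mathbf W_q\mathbf g_m\le\beta_qJ_m$, as required. $\blacksquare$

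### E. Proof of Proposition 4

Almost surely, any at most $N$ of the Bob and Eve channels are linearly independent. To prove linearity, it suffices to find a design that meets the caps with $\nu=0$ and gives every Bob a nonzero signal and no interference. Such a design can be scaled to any power. Below, $C'$ may depend on the channels.

*Part a).* Suppose that $M\le n+K_{\min}-1$. For each $q$, the Eves and the Bobs outside $\mathcal G_q$ number at most $N-1$. Their channels do not span any $\mathbf h_k$ with $k\in\mathcal G_q$. A generic $\mathbf w_q$ in their orthogonal complement therefore has the required properties.

Now suppose that $M\ge n+K_{\max}$. Summing the constraints over $q$ gives $\|\mathbf W^H\mathbf g_m\|^2\le B\nu/(1-B)$. Let a feasible design have objective value $S>0$, and let $\mathbf w_q$ be its longest beam. Each Bob outside $\mathcal G_q$ has $|\mathbf h_k^H\mathbf w_q|^2\le\kappa\|\mathbf w_q\|^2/S$. These Bobs and the Eves span $\mathbb C^N$, so

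$$\|\mathbf w_q\|^2\le C'\left(\nu+\|\mathbf w_q\|^2/S\right).$$

If $S\ge2C'$, it follows that $S\le\kappa\|\mathbf w_q\|^2\le2\kappa C'\nu$.

*Part b).* For each $q$, solve

$$\mathbf g_m^H\mathbf w_q=\sqrt{\beta_q}\ \text{ for all }m,\qquad \mathbf h_k^H\mathbf w_q=0\ \text{ for }k\notin\mathcal G_q.$$

There are at most $N$ equations. If there are fewer, add equations of the first type with independent Gaussian vectors until there are exactly $N$. Let $M_q$ be the resulting number of equations of that type.

If $\mathbf h_k^H\mathbf w_q=0$ for some $k\in\mathcal G_q$, then $\mathbf w_q$ lies in a fixed subspace of dimension $M_q-1$. The all-ones vector then lies in the range of an $M_q\times(M_q-1)$ Gaussian matrix, which has probability zero. Since $\sum_q\beta_q=1$, all caps hold with equality at $\nu=0$.

*Part c).* We use two results on the map $\mathbf v\mathbf v^H\mapsto(|\mathbf g_m^H\mathbf v|^2)_{m\le M}$, for $\mathbf v\in\mathbb C^j$ with $j\ge2$.

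1. It is never injective when $M\le4j-4-2\alpha(j-1)$, where $\alpha(j-1)\le\log_2j$ counts the ones in the binary expansion of $j-1$ [11]; see also [12, eq. (3)].
2. It is injective for almost all measurement vectors when $M\ge4j-4$ [13, Thm. 1.1].

Suppose first that $M\ge4N-4$. Since $\beta_1+\beta_2=1$, the two caps imply $|\mathbf g_m^H\mathbf X\mathbf g_m|\le\nu$ for

$$\mathbf X=\beta_2\mathbf w_1\mathbf w_1^H-\beta_1\mathbf w_2\mathbf w_2^H.$$

Matrices of this form make up the closed cone of Hermitian matrices with at most one positive and one negative eigenvalue. By injectivity, no nonzero member has all measurements zero. Compactness gives $\|\mathbf X\|\le C'\nu$. For $k\in\mathcal G_1$,

$$\beta_2|\mathbf h_k^H\mathbf w_1|^2\le\beta_1|\mathbf h_k^H\mathbf w_2|^2+\kappa C'\nu.$$

Hence $\mathrm{SINR}_k\le\max\{\beta_1,\kappa C'\nu\}/\beta_2$, and the instance is bounded.

For linearity, adding Eves only makes the problem harder, so take $M=\lfloor4n-4-2\log_2n\rfloor\ge n$. Apply the first result in the $n$-dimensional null space of $\mathbf H^H$. It gives vectors $\mathbf v_1,\mathbf v_2$ in that space with

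$$\mathbf v_1\mathbf v_1^H\ne\mathbf v_2\mathbf v_2^H,\qquad|\mathbf g_m^H\mathbf v_1|=|\mathbf g_m^H\mathbf v_2|\ \text{ for all }m.$$

The projected Eve channels span the null space, so $\mathbf v_1$ and $\mathbf v_2$ are linearly independent. These beams do not yet reach the Bobs, and we must perturb them.

Let $J=\{m:\mathbf g_m^H\mathbf v_1=0\}$, and let $\mathcal X_J$ be the space orthogonal to all Bobs and to the Eves in $J$. It contains both vectors, so $|J|\le n-2$. On $\mathcal X_J^2$, define

$$\Phi_J(\mathbf u_1,\mathbf u_2)=\left(|\mathbf g_m^H\mathbf u_1|^2-|\mathbf g_m^H\mathbf u_2|^2\right)_{m\notin J}.$$

We claim that, almost surely, the real derivative of $\Phi_J$ is onto at every zero where $\mathbf u_1,\mathbf u_2$ are independent and $\mathbf g_m^H\mathbf u_1\ne0$ for all $m\notin J$.

To see this, fix an index set $J$ and its channels, and regard the remaining channels as additional variables. On the open set just described, component $m$ has gradient

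$$2(\mathbf u_1\mathbf u_1^H-\mathbf u_2\mathbf u_2^H)\mathbf g_m\ne\mathbf 0$$

with respect to $\mathbf g_m$. Different components involve different channels, so the joint map is a submersion. Sard's theorem, applied to the projection of its zero set onto the channels, proves the claim for this $J$. There are finitely many index sets, so it holds for all of them simultaneously.

Choose $\mathbf y_q'$ with $\mathbf H^H\mathbf y_q'=\mathbf 1_{\mathcal G_q}$ and $\mathbf g_m^H\mathbf y_q'=0$ for $m\in J$. This is possible because $K+|J|\le N$. By the implicit function theorem, for small $s>0$ there are $\mathbf v_q(s)\in\mathcal X_J$ near $\mathbf v_q$ such that

$$|\mathbf g_m^H(\mathbf v_1(s)+s\mathbf y_1')|=|\mathbf g_m^H(\mathbf v_2(s)+s\mathbf y_2')|\quad\text{for }m\notin J.$$

Both sides vanish for $m\in J$. The beams $\mathbf w_q=\sqrt{\beta_q}(\mathbf v_q(s)+s\mathbf y_q')$ meet every cap with $\nu=0$. They give each Bob in $\mathcal G_q$ signal power $\beta_qs^2>0$ and no interference.

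*Part d).* A fixed unit vector orthogonal to the Bobs is almost surely orthogonal to no Eve. Lemma 2 therefore applies with $k=1$ and some $\mu>0$. $\blacksquare$

## REFERENCES

[1] W.-C. Liao, T.-H. Chang, W.-K. Ma, and C.-Y. Chi, "QoS-based transmit beamforming in the presence of eavesdroppers: An optimized artificial-noise-aided approach," *IEEE Trans. Signal Process.*, vol. 59, no. 3, 2011.

[2] S. Goel and R. Negi, "Guaranteeing secrecy using artificial noise," *IEEE Trans. Wireless Commun.*, vol. 7, no. 6, 2008.

[3] Q. Li and W.-K. Ma, "Spatially selective artificial-noise aided transmit optimization for MISO multi-Eves secrecy rate maximization," arXiv:1303.1915, 2013.

[4] L. Liu, R. Zhang, and K.-C. Chua, "Secrecy wireless information and power transfer with MISO beamforming," arXiv:1307.6110, 2013.

[5] A. Mukherjee and A. L. Swindlehurst, "Utility of beamforming strategies for secrecy in multiuser MIMO wiretap channels," arXiv:0910.2525, 2009.

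[6] V.-D. Nguyen, T. Q. Duong, O.-S. Shin, A. Nallanathan, and G. K. Karagiannidis, "Enhancing PHY security of cooperative cognitive radio multicast communications," arXiv:1707.02380, 2017.

[7] A. M.-C. So, Y. Ye, and J. Zhang, "A unified theorem on SDP rank reduction," *Math. Oper. Res.*, vol. 33, no. 4, 2008.

[8] S. X. Wu, W.-K. Ma, and A. M.-C. So, "Physical-layer multicasting by stochastic transmit beamforming and Alamouti space-time coding," *IEEE Trans. Signal Process.*, vol. 61, no. 17, 2013.

[9] P. Viswanath, V. Anantharam, and D. N. C. Tse, "Optimal sequences, power control, and user capacity of synchronous CDMA systems with linear MMSE multiuser receivers," *IEEE Trans. Inf. Theory*, vol. 45, no. 6, 1999.

[10] B. Aubin, W. Perkins, and L. Zdeborová, "Storage capacity in symmetric binary perceptrons," *J. Phys. A*, vol. 52, 2019.

[11] T. Heinosaari, L. Mazzarella, and M. M. Wolf, "Quantum tomography under prior information," *Commun. Math. Phys.*, vol. 318, no. 2, 2013.

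[12] A. S. Bandeira, J. Cahill, D. G. Mixon, and A. A. Nelson, "Saving phase: Injectivity and stability for phase retrieval," *Appl. Comput. Harmon. Anal.*, vol. 37, 2014; arXiv:1302.4618.

[13] A. Conca, D. Edidin, M. Hering, and C. Vinzant, "An algebraic characterization of injectivity in phase retrieval," *Appl. Comput. Harmon. Anal.*, vol. 38, 2015; arXiv:1312.0158.

[14] A. Horn, "Doubly stochastic matrices and the diagonal of a rotation matrix," *Amer. J. Math.*, vol. 76, 1954.

[15] P. W. Goldberg and M. R. Jerrum, "Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers," *Mach. Learn.*, vol. 18, 1995.

[16] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, "Learnability and the Vapnik–Chervonenkis dimension," *J. ACM*, vol. 36, no. 4, 1989.

[17] T. W. Anderson, "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities," *Proc. Amer. Math. Soc.*, vol. 6, 1955.
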